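# Optimal sampling rates for system identification and predictions with finite element Koopman generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a vector field $f\in C^s([0,1]^d)$, $s\ge2$, and of its flow, from exact values of $f$ at $m$ independent uniform points. Zhang and Zuazua bounded the errors of a finite element version of generator Extended Dynamic Mode Decomposition (gEDMD) by a mesh term and a data term of order $m^{-1/2}$, whose constant blows up as the mesh is refined. We modify the stiffness matrix by a control variate averaged along approximate trajectories. The resulting semigroup is stable on all meshes, and the data terms no longer depend on the mesh.

A single matrix then recovers $f$ at the rate $m^{-s/d}$ and, if the equilibria are nondegenerate, the flow at the strictly faster rate
$$m^{-\frac sd\cdot\frac{2s+d}{2s+d-1}},$$
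with an extra factor $\sqrt{\log m}$ when $d=1$. We prove that no algorithm using these data does better. The bounds match up to constants, except for a logarithmic gap in the prediction rate when $d=2$.

## 1 Introduction

### 1.1 Identification and predictions from scattered velocities

Suppose that a system obeys an unknown differential equation
$$\dot x=f(x),\qquad x\in\Omega=[0,1]^d,$$
and that its velocity has been measured at $m$ states which the observer did not choose. One may want to reconstruct the law $f$, or to forecast the motion from every initial state, that is, to reconstruct the flow $\Phi_f^t$. How accurately can each be done? Is the second task as hard as the first? Can one linear model do both optimally?

Zhang and Zuazua [17] studied such a linear model, obtained by approximating the Koopman generator on finite element spaces. They found that sampling errors hide the accuracy of these spaces, and that in dimension one it is better to interpolate $f$ directly.

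### 1.2 Interpolation and averaging along trajectories

Local polynomial fitting recovers a $C^s$ field from $m$ random values with $L^2$ error of order $m^{-s/d}$, and this is optimal [11]. Integrating a Lipschitz reconstruction and applying Gronwall's lemma gives the same bound for the flow.

However, the flow depends on the reconstruction error mainly through its integrals along trajectories. These integrals can be estimated from unused samples and then removed. We show that this gains a power of $m$, that the gain can be built into the stiffness matrix of [17], and that the resulting exponent is the best possible.

## 2 Koopman operators

### 2.1 Definitions

A field $v$ on $\Omega$ is called *inward* if $v\cdot\nu\le0$ on every face, where $\nu$ is the outer normal. The forward flow of a Lipschitz inward field preserves $\Omega$, which is the standing assumption of [17].

Fix integers $s\ge2$ and $k\ge s-1$, and numbers $B,T>0$. Throughout, $f$ is inward and $\|f\|_{C^s}\le B$. We call $f$ *nondegenerate* if $Df$ is invertible at each of its zeros. The data are $(x^l,f(x^l))$, $1\le l\le m$, with the $x^l$ independent and uniform in $\Omega$.

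The Koopman generator is $\mathcal K=f\cdot\nabla$, with semigroup $\varphi\mapsto\varphi\circ\Phi_f^t$. On the coordinate functions $g_i(x)=x_i$, these operators give $f_i$ and $(\Phi_f^t)_i$.

### 2.2 Earlier work on data-driven approximations

The main estimate of [17], Proposition 5.1, concerns the case $s=k+1$. For a fixed mesh size $h$ and $m$ large enough, it bounds the identification and prediction errors in probability by
$$C(h)\,m^{-1/2}+Ch^{k+1}\qquad\text{and}\qquad C(h)\,t\,e^{t|||K_h^k|||}\,m^{-1/2}+Ch^k.\tag{1}$$
Here $C(h)$ blows up as $h\to0$, and the norm of the Galerkin matrix $K_h^k$ is in general of order $1/h$. Three lines of work bear on this estimate.

- **Finite-data Koopman bounds.** For EDMD and gEDMD [8], non-asymptotic bounds of Monte-Carlo type, with dictionary-dependent constants, are proved in [12, 13, 14]. For snapshot data, there are fill-distance bounds for kernel methods [9] and super-polynomial rates for holomorphic dynamics [4]. Convergence of gEDMD semigroups, and a failure of uniform stability, are studied in [2].

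- **Randomized numerical analysis.** Subtracting an approximation before Monte-Carlo integration goes back to Bakhvalov [1]. Krieg, Novak and Sonnleitner [11] obtained optimal approximation and integration rates from independent uniform points, and our first step adapts their construction. Optimal rates for a single trajectory [6] and for parametric integrals [7] are known when the algorithm chooses where to evaluate.

- **Noisy vector fields.** Koltchinskii, Sakhanenko and Cai [10] showed that integrating a kernel estimator along a trajectory removes one dimension from its variance. We use this mechanism, with the interpolation residual in the role of the noise.

To our knowledge, no bound better than $m^{-s/d}$ was available for the whole flow from the present data.

Section 3 sharpens (1) for the unmodified algorithm and shows why it must be changed. Section 4 constructs the new matrix. Section 5 contains the main results: the error estimates (Theorem 5.1) and their optimality (Theorem 5.2).

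### 2.3 Notations

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $|||\cdot|||$ for the associated operator norm, and $D^jw$ for the array of derivatives of order $j$, measured in the Euclidean norm. For $\lambda>0$, set
$$\|w\|_\lambda^2=\sum_{j=0}^s\lambda^{2j}\|D^jw\|^2.$$
Unless otherwise stated, the constants $c,C>0$ and the meaning of "$m$ large" depend only on $d,s,k,B,T$ and on the order of the derivatives involved.

We use twice the following inequality, for independent uniform signs $\sigma_l$ and vectors $v_l$ in a Hilbert space. It follows by expanding the fourth power:
$$\mathbb E\Big\|\sum_l\sigma_lv_l\Big\|^4\le3\Big(\sum_l\|v_l\|^2\Big)^2.\tag{2}$$

## 3 Finite-dimensional approximations of the Koopman operator

### 3.1 Galerkin projection for an inward field

For $1/h\in\mathbb N$, let $V_h^k$ be the space of continuous functions that are polynomials of degree at most $k$ in each variable on each cell of the uniform grid of size $h$. Let $(\psi_i)$ be its nodal basis, $M_h^k$ its mass matrix and $\Pi$ the $L^2$ projection onto it. We use the standard estimates [3, Chapter 1]
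$$\|w-\Pi w\|+h\|\nabla(w-\Pi w)\|\le Ch^j\|D^jw\|\quad(1\le j\le k+1),\tag{3}$$
and $\|\nabla w\|\le Ch^{-1}\|w\|$ for $w\in V_h^k$. For a field $v$, define $\mathcal K_h[v]w=\Pi(v\cdot\nabla w)$ on $V_h^k$.

**Proposition 3.1.** *Let $2\le j\le k+1$, let $v\in C^j$ be inward, and let $u(t)=\varphi\circ\Phi_v^t$ with $\varphi\in C^j$. Then, with $C$ depending also on a bound for $\|v\|_{C^1}$,*
$$|||e^{t\mathcal K_h[v]}|||\le e^{Ct},\qquad \sup_{t\le T}\|e^{t\mathcal K_h[v]}\Pi\varphi-u(t)\|\le Ch^{j-1}\sup_{t\le T}\|D^ju(t)\|.$$

*Proof.* This is the classical energy argument. For $w\in V_h^k$,
$$2\langle\mathcal K_h[v]w,w\rangle=\int_{\partial\Omega}(v\cdot\nu)w^2-\int_\Omega(\operatorname{div}v)w^2\le C\|w\|^2,$$
which gives the first bound. Since $\partial_tu=v\cdot\nabla u$, the function $z=e^{t\mathcal K_h[v]}\Pi\varphi-\Pi u$ satisfies $z(0)=0$ and
$$\dot z=\mathcal K_h[v]z+\Pi\big(v\cdot\nabla(\Pi u-u)\big).$$
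Duhamel's formula and (3) give the second bound. □

### 3.2 The Monte-Carlo stiffness matrix

The operator $\mathcal K_h^m$ of [17] is defined on $V_h^k$ by
$$\langle\mathcal K_h^m\psi_j,\psi_i\rangle=\frac1m\sum_{l=1}^m\psi_i(x^l)\,f(x^l)\cdot\nabla\psi_j(x^l).\tag{4}$$

**Proposition 3.2.** *For all $m$ and $h$,*
$$\frac{ch^{-d}-1}{m}\|f_i\|^2\le\mathbb E\|\mathcal K_h^mg_i-f_i\|^2\le C\Big(\frac1{mh^d}+h^{2s}\Big).$$
*If $\alpha\in(0,1)$ and $mh^{d+2}\ge C\log(2/(\alpha h))$, then with probability at least $1-\alpha$,*
$$\sup_{t\le T}\|e^{t\mathcal K_h^m}g_i-(\Phi_f^t)_i\|\le C\big((\alpha mh^d)^{-1/2}+h^{s-1}\big).$$

*Proof.* Let $\pi_x\in V_h^k$ represent evaluation at $x$. Then $\|\pi_x\|^2\asymp h^{-d}$: the upper bound follows by scaling, and the lower bound by testing with the hat function of the nearest vertex. Put $\Delta=\mathcal K_h^m-\mathcal K_h[f]$. For fixed $w\in V_h^k$, the vector $\Delta w$ is centered, and
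$$m\,\mathbb E\|\Delta w\|^2=\int_\Omega|f\cdot\nabla w|^2\|\pi_x\|^2dx-\|\mathcal K_h[f]w\|^2.\tag{5}$$
Taking $w=g_i$ and using (3) proves the first claim.

On each cell, take an orthonormal basis $(e_a)$ of the local polynomials, extended by zero. The variables $(e_a\,f\cdot\nabla e_b)(x^l)$ are bounded by $Ch^{-d-1}$ and have variance at most $Ch^{-d-2}$. By Bernstein's inequality, all their empirical means are within $1$ of their expectations, except with probability $Ch^{-d}e^{-cmh^{d+2}}\le\alpha/2$. Summing over cells then gives $|||\Delta|||\le C$, hence $|||e^{t\mathcal K_h^m}|||\le e^{Ct}$.

The deterministic function $u_h(t)=e^{t\mathcal K_h[f]}g_i$ is within $Ch^{s-1}$ of $(\Phi_f^t)_i$. By (3) and the inverse inequality, $\|\nabla u_h\|\le C$. Duhamel's formula bounds $\|e^{t\mathcal K_h^m}g_i-u_h(t)\|$ by $C\int_0^T\|\Delta u_h\|\,dt$. We conclude by (5) and Markov's inequality. □

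The exponential factor in (1) can therefore be removed. The Monte-Carlo error cannot: on fine meshes, (4) has a variance of order $1/(mh^d)$ however smooth $f\ne0$ is.

## 4 A control variate version of gEDMD

### 4.1 Two length scales

Let $\delta=m^{-1/d}$ be the typical spacing of the data, and let $q=2s+d-1$. For a bounded field $v$, let $\eta_v$ be the unique positive solution of
$$\eta^{q}=\delta^{2s+d}\int_\Omega\frac{dx}{|v(x)|+\eta}.\tag{6}$$
This will be the resolution across trajectories. Bounding the integrand above and below gives
$$c\,\delta^{1+1/q}\le\eta_f\le\delta.\tag{7}$$
Define
$$\varepsilon_m=m^{-\frac sd\cdot\frac{2s+d}{2s+d-1}}\quad(d\ge2),\qquad\varepsilon_m=m^{-s-\frac12}\sqrt{\log m}\quad(d=1).$$

**Lemma 4.1.** *If $f$ is nondegenerate, then $\eta_f^s\le C\varepsilon_m$, where $C$ depends also on a positive lower bound for $|f|+|\det Df|$.*

*Proof.* Partition $\Omega$ into cubes of a small fixed size. On each cube, either $|f|\ge c$, or $Df$ is so close to an invertible matrix that $|f(x)-f(y)|\ge c|x-y|$. Hence $\{|f|\le\tau\}$ has measure at most $C\tau^d$. The integral in (6), for $v=f$, is therefore bounded if $d\ge2$, and is at most $C\log(2/\eta)$ if $d=1$. Conclude with (7). □

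### 4.2 The algorithm

Let $n=\lfloor m/2\rfloor$ and $\gamma=\delta^s(\log m)^{s+1}$. Fix a smooth kernel $\kappa$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,s-1$. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

**Step 1.** From the first $n$ samples, compute the smooth local polynomial fit $p$ of Appendix A. Set
$$\eta=\eta_p,\qquad t_*=(\eta/\delta)^s\le1,\qquad\kappa_y(x)=\eta^{-d}\kappa\big((x-y)/\eta\big).$$

**Step 2.** Correct the fit near the boundary:
$$b_i(x)=\theta(x_i/\eta)-\theta((1-x_i)/\eta),\qquad\omega=\prod_{i=1}^d(1-b_i^2),\qquad\tilde f=p+\gamma b.$$
On $\partial\Omega$ we have $b\cdot\nu=-1$ and $\omega=0$. Outside the boundary layer of width $\eta$, we have $b=0$ and $\omega=1$. If Step 1 fails or $\tilde f$ is not inward, return the zero matrix.

**Step 3.** The residual $r=f-p$ is known at the remaining sample points. Set
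$$\zeta=\frac1n\sum_{l=n+1}^{2n}r(x^l)\kappa_{x^l},\qquad\tilde Aw=\frac1{t_*}\int_0^{t_*}w\circ\Phi_{\tilde f}^\tau\,d\tau,\qquad\hat f=\tilde f+\omega\tilde A\zeta.$$

**Step 4.** Return $(M_h^k)^{-1}\hat R$, where
$$\hat R_{ij}=\int_\Omega\psi_i\,\tilde f\cdot\nabla\psi_j+\frac1n\sum_{l=n+1}^{2n}r(x^l)\cdot\int_\Omega(\omega\tilde A\kappa_{x^l})\,\psi_i\nabla\psi_j.\tag{8}$$
This is the matrix of $\hat{\mathcal K}_h=\mathcal K_h[\hat f]$.

The sum in (8) is formula (4) applied to the residual, with each point mass spread over a short tube along the flow of $\tilde f$. The integrals require no further data and, like the mass matrix in [17], are treated as exact.

### 4.3 Regularity and stability

The following lemma is proved in Appendix A.

**Lemma 4.2.** *For $m$ large, there is an event $G_1$, determined by the first $n$ points and of probability at least $1-1/(2m)$, on which $p$ is defined and*
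$$\|r\|_\infty\le\gamma,\qquad\|D^jr\|_\infty\le C\gamma\delta^{-j}\ \ (j\le s),\qquad\|D^jp\|_\infty\le C\gamma\delta^{-j}\ \ (j>s).$$
*Moreover, $\mathbb E[1_{G_1}|D^jr(x)|^2]\le C\delta^{2(s-j)}$ for all $x\in\Omega$ and $j\le s$.*

Let $G\subset G_1$ be the event that, in addition, every ball of radius $\delta$ contains at most $C\log m$ sample points. Chernoff's inequality on a grid of size $\delta$ gives $\mathbb P(G)\ge1-1/m$.

On $G_1$, for $m$ large,
$$\eta_f/2\le\eta\le2\eta_f,\qquad\gamma\,(\delta/\eta)^d\log m\le\eta,\qquad\gamma\,\eta^{1/2}\le\eta^s.\tag{9}$$
Indeed, (7) gives $\gamma\le\eta_f/4$. At the two arguments $\eta_f/2$ and $2\eta_f$, replacing $f$ by $p$ therefore changes the integral in (6) by a factor between $2/3$ and $2$. The first claim follows by monotonicity. In the other two inequalities, (7) bounds the ratio of the left side to the right side, up to logarithms, by $\delta^{s-1-(d+1)/q}$ and $\delta^{d/(2q)}$ respectively. Both exponents are positive, since $s\ge2$ and $q\ge d+3$.

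Call $w$ *tame of order $j_0$* if $\|w\|_\infty\le C$ and $\|D^jw\|_\infty\le C\eta^{1-j}$ for $1\le j\le j_0$. If $v$ is inward and tame of order $j_0$, the rescaled field $v(\eta\,\cdot)/\eta$ has bounded derivatives of orders $1,\dots,j_0$. By the variational equations, so does its flow. Thus $\Phi_v^t$ is tame of order $j_0$ for $t\le T+1$, and the chain rule gives
$$\eta^j|D^j(w\circ\Phi_v^t)|\le C\sum_{i=1}^j\eta^i|D^iw|\circ\Phi_v^t,\qquad1\le j\le j_0.\tag{10}$$

The field $f$ is tame of order $s$. Its flow is injective with Jacobian bounded below, so
$$\|w\circ\Phi_f^t\|_\eta\le C\|w\|_\eta,\qquad t\le T+1.\tag{11}$$

On $G$, Lemma 4.2 and (9) show that $\tilde f$ is tame of every order, and that
$$\eta^j\|D^j\zeta\|_\infty\le C\gamma(\delta/\eta)^d\log m\le C\eta,\qquad j\ge0.$$
Also $\tilde f\cdot\nu\le f\cdot\nu+\|r\|_\infty-\gamma\le0$, and $\hat f=\tilde f$ on $\partial\Omega$. Using (10), we conclude:
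$$\text{on }G,\quad\tilde f,\ \zeta,\ \hat f\text{ are tame of every order, and }\tilde f,\ \hat f\text{ are inward.}\tag{12}$$

We next bound the error in the flow by integrals along the true trajectories. Write
$$I_tw=\int_0^tw\circ\Phi_f^\tau\,d\tau,\qquad A=t_*^{-1}I_{t_*}.$$

**Lemma 4.3.** *Let $v$ and $w$ be tame of order $s+1$, with $v$ an inward field. For $t\le T+1$,*
$$\|w\circ\Phi_v^t-w\circ\Phi_f^t\|_\eta\le C\sup_{\tau\le t}\|I_\tau(v-f)\|_\eta.$$

*Proof.* Let $e(t)=\Phi_v^t-\Phi_f^t$. By convexity of $\Omega$,
$$w\circ\Phi_v^t-w\circ\Phi_f^t=\Big(\int_0^1Dw\big(\Phi_f^t+\lambda e(t)\big)\,d\lambda\Big)e(t).$$
The maps $\Phi_f^t+\lambda e(t)$ are tame of order $s$. Hence the derivatives of order $j\le s$ of the factor in parentheses are bounded by $C\eta^{-j}$, and the left side has norm at most $C\|e(t)\|_\eta$. Apply this with $w=v$ in the identity
$$e(t)=\int_0^t(v\circ\Phi_v^\tau-v\circ\Phi_f^\tau)\,d\tau+I_t(v-f),$$
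and use Gronwall's lemma. □

### 4.4 Convergence

The gain over interpolation comes from the short time a trajectory spends in the support of each kernel.

**Lemma 4.4.** *Let $\Lambda(y)=\eta^{1-d}/(|f(y)|+\eta)$. For $y\in\Omega$ and $0\le t'\le t\le T$,*
$$\|I_{t_*}\kappa_y\|^2\le C\Lambda(y),\qquad\|(I_t-I_{t'})(\omega A\kappa_y)\|_\eta^2\le C(t-t')\Lambda(y).$$

*Proof.* We claim that, during $[0,T+1]$, any trajectory $X$ of $f$ spends a time at most $C\eta/(|f(y)|+\eta)$ within distance $\eta$ of $y$. This is clear if $|f(y)|\le8B\eta$.

Otherwise, divide $[0,T+1]$ into a bounded number of intervals of length at most $B^{-1}\log(5/4)$. Suppose that $X$ meets the ball at a time $\tau_0$ in one of them. Then $|\dot X(\tau_0)-f(y)|\le|f(y)|/8$. Since $|\ddot X|\le B|\dot X|$, we have $|\dot X-f(y)|\le|f(y)|/2$ throughout that interval. The component of $X$ along $f(y)$ thus increases at speed at least $|f(y)|/2$, and the interval contributes at most $4\eta/|f(y)|$. This proves the claim.

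By (10), for $j\le s$,
$$\eta^j\big|D^j(I_t-I_{t'})(\omega A\kappa_y)\big|\le C\eta^{-d}\Theta,$$
where
$$\Theta(x)=\frac1{t_*}\int_0^{t_*}\!\!\int_{t'}^t1_{\{|\Phi_f^{\tau+\tau'}(x)-y|\le\eta\}}\,d\tau\,d\tau'.$$
The claim gives $\|\Theta\|_\infty\le C\eta/(|f(y)|+\eta)$, and a change of variables gives $\int_\Omega\Theta\le C\eta^d(t-t')$. Multiplying these bounds proves the second estimate. The first is proved in the same way, with a single time integral over $[0,t_*]$. □

**Proposition 4.5.** *For $m$ large,*
$$\mathbb E\big[1_G\|\hat f-f\|^2\big]\le C\delta^{2s},\qquad\mathbb E\Big[1_G\sup_{t\le T}\|I_t(\hat f-f)\|_\eta^2\Big]\le C\eta_f^{2s}.$$

*Proof.* Let $\mathbb E'$ denote expectation conditional on the first $n$ points, and put $\bar\zeta=\mathbb E'\zeta=\int_\Omega r(y)\kappa_y\,dy$. Then $\hat f-f=\xi_1+\xi_2+\xi_3$, where
$$\begin{aligned}\xi_1&=\gamma b+(\omega-1)A\bar\zeta+(\bar\zeta-r)+\omega(\tilde A-A)\zeta,\\ \xi_2&=A\bar\zeta-\bar\zeta,\\ \xi_3&=\omega A(\zeta-\bar\zeta).\end{aligned}$$
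Set $W=1+\delta^{-s}\|r\|_\delta$. Lemma 4.2 gives $\mathbb E[1_{G_1}W^2]\le C$. Note that $\|D^sr\|\le W$ and, as $\eta\le\delta$, that $\|r\|_\eta\le W\delta^s$.

*The term $\xi_1$.* In the boundary layer, the derivatives of order $j\le s$ of the first three summands are bounded by $C\gamma\eta^{-j}$. The layer has measure at most $2d\eta$. By (9), it contributes at most $C\gamma\eta^{1/2}\le C\eta^s$ to their norms $\|\cdot\|_\eta$.

Outside the layer, the first two summands vanish and $D^j\bar\zeta=\kappa_0*D^jr$. Taylor's formula and the vanishing moments bound the $L^2$ norm of $D^j(\bar\zeta-r)$ there by $C\eta^{s-j}\|D^sr\|$. Each of the first three summands thus has norm at most $CW\eta^s$. In particular,
$$\|\bar\zeta\|_\eta+\|\tilde f-f\|_\eta\le CW\delta^s.\tag{13}$$
For the last summand, Lemma 4.3 with $v=\tilde f$ and $w=\zeta$, together with (11), gives on $G$
$$\|\omega(\tilde A-A)\zeta\|_\eta\le Ct_*\|\tilde f-f\|_\eta\le CW\eta^s.$$
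Hence $\|\xi_1\|_\eta+\sup_{t\le T}\|I_t\xi_1\|_\eta\le CW\eta^s$.

*The term $\xi_2$.* By (11) and (13), $\|\xi_2\|\le CW\delta^s$. Its integral along trajectories telescopes:
$$I_t\xi_2=\frac1{t_*}\int_0^{t_*}\Big(\int_t^{t+\tau'}-\int_0^{\tau'}\Big)\bar\zeta\circ\Phi_f^\tau\,d\tau\,d\tau'.$$
Therefore $\|I_t\xi_2\|_\eta\le Ct_*W\delta^s=CW\eta^s$.

*The term $\xi_3$.* Put $V=n^{-1}\int_\Omega|r|^2\Lambda$. By Lemma 4.2, (9) and (6),
$$\mathbb E[1_{G_1}V]\le C\delta^{2s+d}\eta_f^{1-d}\int_\Omega\frac{dy}{|f(y)|+\eta_f}=C\eta_f^{2s}.\tag{14}$$
Conditionally on the first $n$ points, $\xi_3$ is a centered average of independent terms. Lemma 4.4 gives $\mathbb E'\|\xi_3\|^2\le Ct_*^{-2}V$, so $\mathbb E[1_{G_1}\|\xi_3\|^2]\le C\delta^{2s}$.

For the supremum in time, introduce independent signs $\sigma_l$ and set
$$S(t)=\frac1n\sum_{l=n+1}^{2n}\sigma_l\,r(x^l)\,I_t(\omega A\kappa_{x^l}),\qquad\Sigma^2=\frac1{n^2}\sum_{l=n+1}^{2n}|r(x^l)|^2\Lambda(x^l).$$
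By (2) and Lemma 4.4,
$$\mathbb E_\sigma\|S(t)-S(t')\|_\eta^4\le C\Sigma^4|t-t'|^2.$$
The largest increment of $S$ over the $2^j$ dyadic subintervals of $[0,T]$ therefore has $L^4$ norm, with respect to the signs, at most $C\Sigma2^{-j/4}$. As $S$ is continuous and $S(0)=0$, summing over $j$ gives $\mathbb E_\sigma\sup_t\|S(t)\|_\eta^2\le C\Sigma^2$. By symmetrization,
$$\mathbb E'\sup_{t\le T}\|I_t\xi_3\|_\eta^2\le C\,\mathbb E'\Sigma^2=CV.$$
Together with (14), this completes the proof. □

## 5 Quantitative analysis

### 5.1 Error estimates for system identification and predictions

**Theorem 5.1.** *Let $s\ge2$ and $k\ge s-1$, and let $f$ be inward with $\|f\|_{C^s}\le B$. There are $C$ and $m_0$, depending only on $d,s,k,B,T$, with the following property. For $m\ge m_0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha-1/m$, simultaneously for all mesh sizes $h$, all $i$, and all $\varphi$ with $\|\varphi\|_{C^{k+2}}\le1$,*
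$$|||e^{t\hat{\mathcal K}_h}|||\le e^{Ct}\qquad(t\ge0),\tag{15}$$
$$\|\hat{\mathcal K}_hg_i-f_i\|\le C\alpha^{-1/2}m^{-s/d}+Ch^s,\tag{16}$$
$$\sup_{t\le T}\|e^{t\hat{\mathcal K}_h}\Pi\varphi-\varphi\circ\Phi_f^t\|\le C\alpha^{-1/2}\Big(\eta_f^s+\min\big\{h^{s-1},(h/\eta_f)^k\big\}\Big).\tag{17}$$
*One always has $\eta_f^s\le m^{-s/d}$. If $f$ is nondegenerate, then, with $C$ depending also on a positive lower bound for $|f|+|\det Df|$,*
$$\sup_{t\le T}\|e^{t\hat{\mathcal K}_h}g_i-(\Phi_f^t)_i\|\le C\alpha^{-1/2}\big(\varepsilon_m+h^{s-1}\big).\tag{18}$$

*Proof.* By Proposition 4.5 and Markov's inequality, with the stated probability $G$ holds and
$$\|\hat f-f\|\le C\alpha^{-1/2}\delta^s,\qquad\sup_{t\le T}\|I_t(\hat f-f)\|_\eta\le C\alpha^{-1/2}\eta_f^s.$$
This event does not involve $h$ or $\varphi$. Estimate (15) follows from (12) and Proposition 3.1. Since $\hat{\mathcal K}_hg_i=\Pi\hat f_i$, estimate (16) follows from (3).

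Let $u(t)=\varphi\circ\Phi_{\hat f}^t$. Lemma 4.3 gives
$$\sup_{t\le T}\|u(t)-\varphi\circ\Phi_f^t\|_\eta\le C\alpha^{-1/2}\eta_f^s.\tag{19}$$
The term of order $s$ in this norm shows that $\|D^su(t)\|\le C\alpha^{-1/2}$. By (10) and (12), we also have $\|D^{k+1}u(t)\|\le C\eta_f^{-k}$. Apply Proposition 3.1 to $v=\hat f$, with $j=s$ and with $j=k+1$, and add (19). This proves (17). The remaining claims follow from (7), Lemma 4.1 and $\Pi g_i=g_i$. □

For $s=k+1$, the mesh terms in (16) and (18) are those of (1). The data terms are now independent of $h$, and no relation between $m$ and $h$ is required.

### 5.2 Optimality

An *estimator* is any measurable, possibly randomized, function of the data. In this subsection, constants may also depend on the field $f_0$ and the radius $B_0$ below.

**Theorem 5.2.** *Let $f_0\in C^s$ be inward and let $B_0>0$. Let $\mathcal U$ be the set of fields $f$ with $\|f-f_0\|_{C^s}\le B_0$ that agree with $f_0$ near $\partial\Omega$. There is $c>0$ such that the following holds for all large $m$ and all estimators $\check f$ and $\check\Phi$.*

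*(a) One has $\sup_{f\in\mathcal U}\mathbb P\big(\|\check f-f\|\ge c\,m^{-s/d}\big)\ge1/72$.*

*(b) If $f_0$ is nondegenerate, then*
$$\sup_{f\in\mathcal U}\mathbb P\Big(\sup_{t\le T}\|\check\Phi^t-\Phi_f^t\|\ge c\,\varepsilon_m'\Big)\ge\frac1{72},$$
*where $\varepsilon_m'=\varepsilon_m$ if $d\ne2$, and $\varepsilon_m'=\varepsilon_m(\log m)^{-s^2/(2s+1)}$ if $d=2$.*

*(c) If $f_0=0$, the bound in (b) holds with $m^{-s/d}$ in place of $\varepsilon_m'$.*

For nondegenerate $f_0$ and small $B_0$, estimate (18) is uniform on $\mathcal U$. The rate is thus optimal near every nondegenerate field. Part (c) shows that some condition on the equilibria is needed.

Part (a) is classical. It shares with (c), and with (b) for $d=1$, the random-sign argument of [1].

*Proof of (a), (c), and (b) for $d=1$.* Partition $\Omega$ into cubes $Q$ of side $\lambda=1/\lceil(2m)^{1/d}\rceil$. Let $\phi_Q$ be a fixed nonzero smooth bump $\phi\ge0$, rescaled to have compact support inside $Q$ and multiplied by $c_1\lambda^s$. For small $c_1$, all the fields
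$$f=f_0+\sum_Q\sigma_Q\phi_Qe_1,\qquad\sigma_Q=\pm1,$$
belong to $\mathcal U$. Draw the signs independently and uniformly.

Let $v_Q$ be any fixed vectors in a Hilbert space, and put $V=\sum_Q\|v_Q\|^2$. We claim that every estimator of $\sum\sigma_Qv_Q$ has squared error at least $V/8$ with probability at least $1/72$.

Each cube contains no sample point with probability at least $1/2$. So the empty cubes carry at least $V/4$ of the sum defining $V$, with probability at least $1/3$. Given the data, their signs remain independent and uniform. Let $S$ be their contribution to $\sum\sigma_Qv_Q$. On the preceding event, (2) and the Paley–Zygmund inequality give $\|S\|^2\ge V/8$ with conditional probability at least $1/12$. Finally, $S$ is symmetric, and $\max(\|S-v\|,\|-S-v\|)\ge\|S\|$ for every $v$. This costs another factor $1/2$ and proves the claim.

Taking $v_Q=\phi_Qe_1$ proves (a). If $f_0=0$, then $\Phi_f^T(x)=x+Tf(x)+O(\lambda^{2s-1})$, and (c) follows.

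Now let $d=1$. Since $\|f-f_0\|_\infty\le C\lambda^s$ and $\|f'-f_0'\|_\infty\le C\lambda^{s-1}$, linearization gives
$$\Phi_f^T=\Phi_{f_0}^T+\sum_Q\sigma_Qv_Q+O(\lambda^{2s-1}),$$
where
$$v_Q(x)=\int_0^T\exp\Big(\int_\tau^Tf_0'(\Phi_{f_0}^{\tau'}(x))\,d\tau'\Big)\phi_Q(\Phi_{f_0}^\tau(x))\,d\tau.$$
During $[0,T]$, the trajectory of $f_0$ from $x$ has speed comparable to $|f_0(x)|$. If $|f_0(x)|\ge C\lambda$, it crosses at least $c|f_0(x)|/\lambda$ whole intervals $Q$, and $v_Q(x)\ge c\lambda^{s+1}/|f_0(x)|$ for each of them. The field $f_0$ has a zero because it is inward, and this zero is simple. Hence
$$V\ge c\lambda^{2s+1}\int_{\{|f_0|\ge C\lambda\}}\frac{dx}{|f_0(x)|}\ge c\lambda^{2s+1}\log m.$$
As $\lambda^{2s-1}=o(\lambda^{s+1/2})$, the claim proves (b). □

For $d\ge2$ we must hide oscillations on a scale finer than the spacing of the data, although many exact observations fall in their support. We mask them with a second random function, whose integrals along trajectories are negligible. Random functions are used to imitate noise in lower bounds for variance estimation [16]. We also use the cosine-squared prior familiar from the van Trees inequality [5], and Assouad's method [15].

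*Proof of (b) for $d\ge2$.*

**Step 1: reduction to line integrals.** Choose an interior point $x_0$ with $f_0(x_0)\ne0$, and a linear isometry $E$ from $\mathbb R^{d-1}$ onto $f_0(x_0)^\perp$. For small $c_0\le T/6$, the map
$$\Psi(y_1,y')=\Phi_{f_0}^{c_0y_1}(x_0+c_0Ey')$$
is a $C^s$ diffeomorphism from $[-5,5]^d$ onto a subset of the interior of $\Omega$. For a scalar function $a$ compactly supported in $(-2,2)^d$, set
$$f_a=\frac{f_0}{1+a\circ\Psi^{-1}},\qquad H_a(y')=\int a(y_1,y')\,dy_1,$$
with $f_a=f_0$ outside the image of $\Psi$. If $\|a\|_{C^s}$ is small, then $f_a\in\mathcal U$ and $|H_a|\le1$.

In the coordinates $y$, the equation reads $c_0(1+a)\dot y_1=1$, $\dot y'=0$. Thus, for $y_1\in[-3,-2]$,
$$\Phi_{f_a}^{6c_0}(\Psi(y))=\Psi\big(y_1+6-H_a(y'),\,y'\big).$$
Let $\Gamma$ be a Lipschitz extension to $\mathbb R^d$ of the first coordinate of $\Psi^{-1}$, and define
$$\check H(y')=\int_{-3}^{-2}\Big(y_1+6-\Gamma\big(\check\Phi^{6c_0}(\Psi(y))\big)\Big)dy_1.$$
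Then
$$\|\check H-H_a\|_{L^2([0,1]^{d-1})}\le C\|\check\Phi^{6c_0}-\Phi_{f_a}^{6c_0}\|.\tag{20}$$
For sample points in the image of $\Psi$, write $y^l=\Psi^{-1}(x^l)$. These have a bounded sub-probability density. The data depend on $a$ only through the values $a(y^l)$.

**Step 2: the prior.** Let $\lambda=m^{-1/d}$ if $d\ge3$, and $\lambda=(m\log m)^{-1/2}$ if $d=2$. Define $\rho$ by
$$m\rho^{2s+d-1}=c_2\lambda^{2s},\tag{21}$$
where $c_2$ will be chosen small. Then $\rho^s\asymp\varepsilon_m'$.

Place $M=\lfloor1/\rho\rfloor^{d-1}$ disjoint open cubes $Q$ of side $\rho$ in $[0,1]^{d-1}$. Let $\phi_Q$ now be a fixed smooth bump of height $1$, rescaled to $Q$. Fix $\phi\in C_c^\infty(0,1)$ with integral $1$, and $\chi\in C_c^\infty((-2,2)^d)$ equal to $1$ on $[0,1]^d$. Set
$$S_\sigma(y)=\rho^s\phi(y_1)\sum_Q\sigma_Q\phi_Q(y'),$$
$$Z_U(y)=\lambda^s\sum_{z\in\mathbb Z^d\cap[0,1/\lambda]^d}\ \sum_{\mu\in\mathbb N_0^d}U_{z,\mu}\,\chi(y/\lambda-z)\Big(\frac{y/\lambda-z}4\Big)^\mu.$$
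The $\sigma_Q$ are uniform signs, the $U_{z,\mu}$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and all these variables are independent.

On the support of $\chi$, the power series and their derivatives converge uniformly, with bounds independent of $U$. The supports have bounded overlap. So $S_\sigma$ and $Z_U$ are uniformly bounded in $C^s$, and we may take $a=c_1(S_\sigma+Z_U)$ with a small fixed $c_1$.

The square root of the density of $U_{z,\mu}$ lies in $H^1(\mathbb R)$, and its derivative has norm $\pi/2$. The squared Hellinger distance is subadditive over products. Therefore, for each finitely supported sequence $w$,
$$d_{TV}(U,U+w)\le\tfrac\pi2\|w\|_{\ell^2}.\tag{22}$$

**Step 3: a change of sign is absorbed by a small shift of $U$.** Changing $\sigma_Q$ from $-1$ to $1$ adds $g=2\rho^s\phi\,\phi_Q$ to $S_\sigma$. Given the sample points, we construct $w$ such that $Z_w(y^j)=g(y^j)$ for all $j$.

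For each $l$ with $g(y^l)\ne0$, let $z_l=\lfloor y^l/\lambda\rfloor$, and let $\mathcal N_l$ be the set of $j\ne l$ with $|y^j-y^l|_\infty\le3\lambda$. With $u^j=y^j/\lambda-z_l$, define
$$P_l(u)=\prod_{j\in\mathcal N_l}\frac{(u-u^j)\cdot(u^l-u^j)}{|u^l-u^j|^2}.$$
The function $(\chi P_l)(y/\lambda-z_l)$ equals $1$ at $y^l$ and vanishes at all other sample points. The coefficients of $P_l$ in the monomials $(u/4)^\mu$ have $\ell^1$ norm at most $\prod_{j\in\mathcal N_l}(C\lambda/|y^l-y^j|)$, because this norm is submultiplicative.

Multiply these coefficients by $\lambda^{-s}g(y^l)$, place them in the block $z_l$, and sum over $l$. This defines $w$. At most $1+|\mathcal N_l|\le2^{|\mathcal N_l|}$ indices share the block $z_l$, so by the Cauchy–Schwarz inequality
$$\|w\|_{\ell^2}^2\le\lambda^{-2s}\sum_lg(y^l)^2\prod_{j\in\mathcal N_l}\frac{C\lambda^2}{|y^l-y^j|^2}.$$

Let $\mathcal E$ be the event that the $y^j$ are at mutual distances at least $m^{-2}$. Its complement has probability $O(m^{-2})$. Given $y^l$, independence of the other points bounds the expectation of the product, restricted to $\mathcal E$, by
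$$\Big(1+C\lambda^d\int_{m^{-2}\le|u|\le3\sqrt d}\frac{du}{|u|^2}\Big)^m\le C.$$
Here the integral is bounded if $d\ge3$ and is $O(\log m)$ if $d=2$, which explains the choice of $\lambda$. By (21),
$$\mathbb E\big[1_{\mathcal E}\|w\|_{\ell^2}^2\big]\le C\lambda^{-2s}m\rho^{2s+d-1}=Cc_2,$$
with $C$ independent of $c_2$.

Apply (22) conditionally on the sample points and the other signs. For $c_2$ small and $m$ large, the laws of the data given $\sigma_Q=1$ and given $\sigma_Q=-1$ are within total variation distance $1/4$.

**Step 4: conclusion.** Every guess of $\sigma_Q$ is therefore wrong with probability at least $3/8$. Take as guess the sign of $\int\check H\phi_Q$, with ties broken arbitrarily. The number of wrong guesses is at most $M$ and has mean at least $3M/8$. It is thus at least $M/8$ with probability at least $2/7$. Each wrong guess contributes at least $c\rho^{2s+d-1}$ to the squared $L^2$ distance between $\check H$ and $c_1H_{S_\sigma}$. So this distance is at least $c\rho^s$ with probability at least $2/7$.

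For each $y'$, the quantity $H_{Z_U}(y')$ is a sum of at most $C/\lambda$ independent centered terms, each bounded by $C\lambda^{s+1}$. Hence, using $d\ge2$,
$$\mathbb E\|H_{Z_U}\|_{L^2}^2\le C\lambda^{2s+1}=o(\rho^{2s}).$$
It follows that $\|\check H-H_a\|_{L^2}\ge c\rho^s$ with probability at least $2/7-o(1)$ under the prior. Inequality (20) completes the proof. □

**Remark 5.3.** Steps 2–4 also give a lower bound for integrating out one of $d\ge2$ variables of a $C^s$ function. With freely chosen random points, the exponent for that problem is $\min\{(s+\frac12)/d,\ s/(d-1)\}$ [7], which is strictly larger than ours. Independent uniform points thus lose a power of $m$ there, although they lose nothing for $L^2$ approximation or for full integration [11].

### 5.3 Comparison with direct interpolation

The table gives the error bounds for nondegenerate $f$, at a fixed confidence level, after choosing $h$.

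| Method | Vector field | Flow |
|---|---|---|
| Algorithm of [17], by Proposition 3.2 | $m^{-s/(2s+d)}$ | $(\log m/m)^{(s-1)/(2s+d-2)}$ |
| Interpolation and Gronwall's lemma | $m^{-s/d}$ | $m^{-s/d}$ |
| Theorem 5.1 | $m^{-s/d}$ | $\varepsilon_m$ |
| Lower bound for all methods | $m^{-s/d}$ | $\varepsilon_m'$ |

Consider the case $d=k=1$, $s=2$, examined in [17]. The estimates there call for $\varepsilon^{-6}$ samples to identify $f$ with accuracy $\varepsilon$. Theorem 5.1 needs $\varepsilon^{-1/2}$ samples for identification and $\varepsilon^{-2/5}|\log\varepsilon|^{1/5}$ for prediction, and both orders are optimal. For $d=3$ and $s=2$, the prediction rate is $m^{-7/9}$, against the interpolation bound $m^{-2/3}$.

Higher-order elements reduce the size of the linear model. By (17), the accuracy $\varepsilon=\eta_f^s$ is reached with $h\asymp\eta_f^{1+s/k}$, that is, with $\dim V_h^k\asymp\varepsilon^{-d/s-d/k}$. This requires no additional smoothness of $f$.

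## 6 Conclusion

The slow convergence observed in [17] comes from the quadrature (4). With the same data, spaces and mass matrix, the stiffness matrix (8) gives a uniformly stable model with the optimal exponents for both identification and prediction. These exponents differ: near a nondegenerate field, the flow can be learned more accurately than the field itself. By (19), the same gain is available by integrating $\hat f$ directly, so it comes from the use of the data and not from the linearity of the model.

Two questions remain open.

**The planar case.** For $d=2$, the prediction bounds differ by the factor $(\log m)^{s^2/(2s+1)}$. The divergent integral in Step 3 suggests that unusually close pairs of samples carry extra information in this dimension.

**Computational cost.** Our optimality statements concern the number of observations. We have not analyzed the cost of evaluating the integrals in (8), and the dimension of the model still grows exponentially with $d$.

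## A The local polynomial fit

As in [11], we enlarge each fitting region until it is well sampled. A partition of unity then makes the result smooth.

By equivalence of norms on polynomials, there is an integer $J=J(d,s)$ with the following property. If a cube $Q$ is divided into $J^d$ equal subcubes and one point is selected in each, then every polynomial of degree less than $s$ is bounded on $Q$ by twice its largest modulus at those points. Call $Q$ *full* if each subcube contains one of $x^1,\dots,x^n$.

For $z\in\Omega\cap\delta\mathbb Z^d$ and $1\le L\le1/\delta$, with $L$ an integer, fix a cube $Q_{z,L}\subset\Omega$ of side $L\delta$ that contains $z$. Let $L_z$ be the first $L$ for which it is full. The construction fails if some $L_z$ does not exist.

Let $p_z$ be the polynomial of degree less than $s$ that fits $f$ by least squares at the first sample point of each subcube of $Q_{z,L_z}$. Take a smooth partition of unity $(\chi_z)$ on $\Omega$, with $\chi_z$ supported in $\{|x-z|_\infty\le2\delta\}$ and $\|D^j\chi_z\|_\infty\le C\delta^{-j}$. Set $p=\sum_z\chi_zp_z$.

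*Proof of Lemma 4.2.* A union bound over the subcubes gives $\mathbb P(L_z>L)\le J^de^{-cL^d}$ for integers $L\le1/\delta$. For a large constant $C_0$, the event $G_1=\{\max_zL_z\le C_0\log m\}$ therefore has the required probability. Let $L(x)$ be the maximum of $L_z$ over the boundedly many $z$ with $x\in\operatorname{supp}\chi_z$. Then $\mathbb E[1_{G_1}L(x)^{2s}]\le C$.

Fix $x$, and let $P$ be the Taylor polynomial of $f$ at $x$ of degree $s-1$. For each such $z$, we have $|f-P|\le C(L_z\delta)^s$ on $Q_{z,L_z}$. The least squares fit reproduces $P$ and is an orthogonal projection for the $J^d$ selected points. So the same bound holds for $p_z-P$ at those points, and then on the whole cube.

This cube has side at least $\delta$ and lies within distance $C\delta$ of $x$. By scaling,
$$|D^j(p_z-P)(x)|\le CL_z^s\delta^{s-j}\qquad\text{for all }j\ge0.$$
Leibniz's rule, applied to $p-P=\sum_z\chi_z(p_z-P)$, gives $|D^j(p-P)(x)|\le CL(x)^s\delta^{s-j}$.

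Now $D^jP(x)=D^jf(x)$ for $j<s$, while $D^jP=0$ for $j\ge s$, and $|D^sf|\le B$. Thus $CL(x)^s\delta^{s-j}$ bounds $|D^jr(x)|$ for $j\le s$ and $|D^jp(x)|$ for $j>s$. All the assertions follow, since $CL(x)^s\le(\log m)^{s+1}$ on $G_1$ for $m$ large. □

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Journal of Complexity*, 31, 2015. Translation of the 1959 original.

[2] A. Čukarska, M. Gollwitzer, V. M. Li, V. Fediukov, Z. Monfared, and F. Dietrich. Data-driven random-feature approximation of Koopman generators of nonlinear continuous-time systems. arXiv:2610.39897, 2026.

[3] A. Ern and J.-L. Guermond. *Theory and Practice of Finite Elements*. Springer, 2004.

[4] D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia. Finite-data error bounds for approximating the Koopman operator: sampling measures, super-polynomial convergence and regularization. arXiv:2609.31817, 2026.

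[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[6] S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 24, 2008.

[7] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15, 1999.

[8] S. Klus, F. Nüske, S. Peitz, J.-H. Niemann, C. Clementi, and C. Schütte. Data-driven approximation of the Koopman generator: model reduction, system identification, and control. *Physica D*, 406:132416, 2020.

[9] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. *SIAM Journal on Applied Dynamical Systems*, 24, 2025.

[10] V. Koltchinskii, L. Sakhanenko, and S. Cai. Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing. *Annals of Statistics*, 35(4):1576–1607, 2007.

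[11] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Mathematics of Computation*, 91, 2022. arXiv:2108.02055.

[12] L. Llamazares-Elias, S. Llamazares-Elias, J. Latz, and S. Klus. Data-driven approximation of Koopman operators and generators: convergence rates and error bounds. arXiv:2405.00539, 2024.

[13] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann. Finite-data error bounds for Koopman-based prediction and control. *Journal of Nonlinear Science*, 33, 2023.

[14] F. M. Philipp, M. Schaller, S. Boshoff, S. Peitz, F. Nüske, and K. Worthmann. Variance representations and convergence rates for data-driven approximations of Koopman operators. *Physica D*, 492:135223, 2026.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, 36, 2008.

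[17] C. Zhang and E. Zuazua. A quantitative analysis of Koopman operator methods for system identification and predictions. *Comptes Rendus Mécanique*, 351(S1):721–751, 2023. Statements are quoted from the version of July 1, 2021.
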